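# Limits of Tracking in Markov Crowds Using Sketches of Stationary Sensor Readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-based mobility monitoring hashes $t$ persons to one sketch position so that none of them can be singled out. We analyze this protection against an attacker who knows where a person started and tries to follow her. We assume that persons move independently under a common Markov law. Anonymity is then governed by the number $N$ of persons with the same hash value whom the target has actually met. For every integer $j\ge0$, no attack identifies her with probability above $\Pr(N<j)+1/(j+1)$. Conversely, a simple tracker that sees the anonymous moves of the $t$ persons succeeds with probability at least $\frac34\mathbb E[1/(1+N)]$, on average over its start and end times. Both bounds hold on every finite network and for time-dependent laws.

For stationary crowds in continuous time we obtain two sharper laws. On toroidal grids of fixed dimension, after polylogarithmically many expected encounters, the whole history of sketches beats the last scan by at most a constant factor. For every reversible chain, the advantage over $1/t$ of an attacker who sees the anonymous moves decays exponentially. Up to universal constants, the time scale is the relaxation time of one person plus the median time to the first encounter.

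## 1 Introduction

Stationary sensors that read device addresses can measure how crowds move, but they can also be used to follow individuals. Kamp et al. [11] proposed to store only Linear Counting sketches [22] of the readings. With load factor $t$, about $t$ addresses share each sketch position. The authors argue that these collisions provide expected $t$-anonymity and thereby prevent linking attacks.

That argument concerns a single sketch, whereas a monitoring system produces sketches for many places and times. Suppose an attacker knows a person's hash value and her location at one moment. If the other $t-1$ persons with this value are far away, he can follow the corresponding bit from sensor to sensor. He may lose her when she meets one of them. From then on, his uncertainty spreads through further meetings, most of which do not involve her. The question is how much anonymity this process produces, and how fast.

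We answer it for independent persons with a common Markov law of motion.

1. **The encounter law (Theorem 1).** The number of distinct persons whom the target meets directly bounds the success of every attack. It also guarantees the time-averaged success of a tracker that sees the anonymous moves and knows nothing about the law. The constants are $1$ and $3/4$, whatever the network, law and load factor.
2. **The effect of indirect meetings (Theorem 2).** For stationary continuous-time crowds whose transition probabilities satisfy a doubling condition, we bound the optimal attack at every horizon. On toroidal grids, once enough encounters are expected, an attack using the sketch bits of a single scan matches this bound up to a constant factor.
3. **The time to full anonymity (Theorem 3).** For stationary reversible continuous-time crowds with observed anonymous moves, we determine the exponential rate at which the optimal success probability approaches $1/t$, up to universal constants.

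All upper bounds allow the attacker more information than the sketches contain. They therefore hold for every reporting schedule.

Section 2 reviews earlier work and Section 3 fixes the scenario. Section 4 describes the trajectories conditional on the observations. Section 5 proves the three theorems, Section 6 evaluates them on example networks, and Section 7 discusses their limits.

## 2 Related Work

Desfontaines et al. [6] show that accurate mergeable cardinality sketches leak membership. Our attacker already knows that the target is present and wants to follow her. That meetings confuse such an attacker is the idea behind mix zones [4] and the time-to-confusion measure of Hoh et al. [9]. Xu et al. [23] recover 73–91% of trajectory points from aggregated counts in experiments. Salas et al. [18] anonymize trajectories by swapping them at meetings, which preserves the sufficient statistics of Markov models. Montazeri et al. [15] and Takbiri et al. [21] prove privacy thresholds for a different problem, in which intact pseudonymous traces are matched to user profiles. Kunisky and Niles-Weed [13] analyze the matching of two unlabeled Gaussian snapshots and conjecture a tracking horizon for Brownian particles. We know of no earlier two-sided tracking bounds for general Markov mobility.

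In our setting, the attacker's posterior evolves by averaging among persons who meet. Averaging processes have been studied with independent edge clocks [2, 17] and with agents whose positions are redrawn independently at each step [19]. For arbitrary averaging sequences on a graph, Gollin et al. [8] show that at most $1/(d+1)$ of a unit mass reaches a vertex at distance $d$. Theorem 1(a) has a similar form, with encounters in place of distance. Morris's chameleon process [16] describes a related conditional law for the exclusion process.

We use several classical ideas: exchanging paths at their first meeting [12], second-moment bounds on hitting probabilities [3], negative dependence under random stirring [14, 5], and Kac's moment formula [7]. We prove the versions we need. The empirical transition matrices used below are those of Aalen and Johansen [1].

## 3 Application Scenario

### 3.1 Crowds and Sketches

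The monitored area consists of $k\ge2$ **cells**, each the range of one sensor. Persons with the same hash value form a **bucket**, which serves as an anonymity group in the sense of Sweeney [20]. We fix a bucket with members $1,\dots,t$, where $t\ge2$. Member 1 is the **target**.

Let $X_u^a$ be the cell of member $a$ at time $u$, and let $\eta_u(x)$ be the number of members in cell $x$. The bucket's bit in the sketch of sensor $x$ records whether $\eta_u(x)>0$ at some time in the measurement interval.

Time may be discrete or continuous. In a **Markov crowd**, given their starting cells, all persons move independently with the same transition probabilities or bounded jump rates. These may depend on time.

The **view** $Z$ consists of the starting cell of every member and the **anonymous moves**. In discrete time, these are the numbers $F_u(x,y)$ of members who go from $x$ to $y$ in step $u$, including the case $x=y$. In continuous time, only one person jumps at a time, so the anonymous moves can be read off the counts $\eta_u$. Once $Z$ is fixed, we treat its finitely many jumps as the steps of a discrete time axis.

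All sketch bits of the bucket are functions of $Z$. Given the law and the starting cells, the other buckets carry no further information.

### 3.2 Tracking Attacks

An **attack** at horizon $s$ uses $Z$ and the law of motion to name an occupied cell $\hat x$. A uniformly random member in that cell is then declared to be the target. The success probability is the expectation of the **score**

$$\sigma=\frac{\mathbf 1\{X_s^1=\hat x\}}{\eta_s(\hat x)}.$$

We write $\mathrm{opt}(s)$ for the largest success probability of any attack. Full $t$-anonymity means $\mathrm{opt}(s)=1/t$.

One attack plays a special role. For occupied $x$, put

$$K_u(x,y)=\frac{F_u(x,y)}{\eta_u(x)},\qquad K_{u,v}=K_uK_{u+1}\cdots K_{v-1},$$

with zero rows for empty cells. Note that $\eta_uK_{u,v}=\eta_v$. The **tracker** is told the target's cell at time $u$ and moves a pointer from there according to these matrices. It needs no knowledge of the law. Its success probability at time $v\ge u$ is

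$$R(u,v)=\mathbb E\,\frac{K_{u,v}(X_u^1,X_v^1)}{\eta_v(X_v^1)}.$$

We put $R(v,u)=R(u,v)$ and $R(s)=R(0,s)$. Let $\bar R(s)$ be the average of $R(u,v)$ over independent uniform times $u,v\in[0,s]$.

Finally, the **encounter number** $N=N(s)$ counts the other members who share a cell with the target at some time in $[0,s]$.

## 4 From Sketches to Switches

### 4.1 The Trajectories Given the View

Given the starting cells, the probability of a system of $t$ trajectories is a product of transition probabilities with exponents $F_u(x,y)$. In continuous time, its density is the product of the rates of the observed jumps, times an exponential factor determined by the counts. In both cases it depends only on $Z$. Hence, given $Z$, all compatible systems are equally likely.

This uniform law has a convenient description. Call a pair $(u,x)$ a **node**, and number parallel moves to distinguish them. Before the final time, node $(u,x)$ has $\eta_u(x)$ incoming and $\eta_u(x)$ outgoing moves. At time 0 the members themselves serve as incoming moves. At each node, join incoming to outgoing moves by an independent uniform bijection, which we call a **switch**. Every compatible system arises from exactly $\prod_{u,x,y}F_u(x,y)!$ choices of switches. Thus the switches generate the conditional law.

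In particular, given $Z$, each member follows a Markov chain with matrices $K_u$. The posterior of the target's cell is $w_u=K_{0,u}(X_0^1,\cdot)$, which depends only on the view up to time $u$. With sums and maxima over occupied cells,

$$\mathrm{opt}(s)=\mathbb E\max_x\frac{w_s(x)}{\eta_s(x)},\qquad R(s)=\mathbb E\sum_x\frac{w_s(x)^2}{\eta_s(x)}.$$

Expanding a square gives

$$R(s)-\frac1t=\mathbb E\sum_x\eta_s(x)\Big(\frac{w_s(x)}{\eta_s(x)}-\frac1t\Big)^2, \tag{1}$$

and therefore

$$R(s)\le \mathrm{opt}(s)\le \frac1t+\sqrt{R(s)-\frac1t}. \tag{2}$$

**Lemma 1.** *Fix members $a\ne b$ and times $u\le v$. If they meet during $[u,v]$, exchange their trajectories after the first such meeting. Otherwise do nothing. This map preserves the conditional law given $Z$.*

*Proof.* The map preserves the view and the times and cells at which $a$ and $b$ are together. It is therefore an involution of the set of compatible systems. □

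### 4.2 Counting Absorbed Persons

Fix $Z$. Declare some nodes **absorbing**, and **mark** some of the absorbing nodes. Let $C$ count the members whose first absorbing node is marked, and let $p_a$ be the conditional probability that $a$ is counted. Note that $C$ depends only on the switches at non-absorbing nodes.

**Lemma 2.** *For all $z\ge0$,*

$$\mathbb E[z^C\mid Z]\le\prod_{a=1}^t\big(1+(z-1)p_a\big).$$

*Proof.* Let $p(u,x)$ be the probability that the $K$-chain started at $(u,x)$ is first absorbed at a marked node, possibly $(u,x)$ itself. Put $f(u,x)=1+(z-1)p(u,x)\ge0$.

At time $u$, give each member not absorbed earlier the value $f(u,X_u^a)$. An absorbed member keeps the value $z$ or $1$, according to whether its absorbing node was marked. The product of all values starts at the claimed bound and ends at $z^C$. It suffices to show that this product is a supermartingale.

Consider a non-absorbing node $(u,x)$ containing $j$ unabsorbed members. They take a uniformly random $j$-subset of its outgoing moves. By Maclaurin's inequality [10], the mean product over $j$-subsets of nonnegative numbers is at most the $j$-th power of their mean. The expected product of the new values is thus at most $f(u,x)^j$. Switches at different nodes are independent, which completes the proof. □

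### 4.3 Track Estimation

Lemma 2 also shows that, in a Markov crowd, the anonymous moves determine flows up to Poisson-sized error. For a track $(u_1,x_1),\dots,(u_j,x_j)$ with increasing times, estimate the number of members who follow it by

$$\widehat C=\eta_{u_1}(x_1)\prod_{i<j}K_{u_i,u_{i+1}}(x_i,x_{i+1}).$$

**Proposition 1.** *In a Markov crowd, the sum of $\widehat C$ over all buckets estimates the flow on the track with mean squared error at most the expected flow. This holds for every track length and load factor.*

*Proof.* Make all nodes $(u_i,x)$ with $x\ne x_i$ absorbing. Add $(u_j,x_j)$ as the only marked node. Then $C$ is the bucket's flow and $\mathbb E[C\mid Z]=\widehat C$.

The two sides of Lemma 2 agree to first order at $z=1$. Comparing second derivatives gives $\mathbb E[C(C-1)\mid Z]\le\widehat C^2$, so $\mathrm{Var}(C\mid Z)\le\widehat C$. Given their views, the buckets are independent, and these variances add. □

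## 5 Privacy Analysis

### 5.1 The Encounter Law

The posterior depends on all meetings in the bucket. Nevertheless, the target's own encounters control tracking in both directions.

**Theorem 1.** *Consider any Markov crowd and any horizon $s$.*

*(a) The score of every attack satisfies $\mathbb E[(1+N)\sigma\mid Z]\le1$. In particular, for every integer $j\ge0$,*

$$\mathrm{opt}(s)\le\Pr(N<j)+\frac1{j+1}.$$

*(b) The tracker satisfies*

$$R(s)\ \le\ \mathbb E\frac1{1+N}\ \le\ \frac43\,\bar R(s).$$

*Proof.* For $b\ne1$, Lemma 1 gives

$$\Pr(X_s^1=x,\ b\text{ meets }1\mid Z)=\Pr(X_s^b=x,\ b\text{ meets }1\mid Z)\le\Pr(X_s^b=x\mid Z).$$

Sum over $b$ and add $\Pr(X_s^1=x\mid Z)$ to obtain

$$\mathbb E\big[(1+N)\mathbf 1\{X_s^1=x\}\mid Z\big]\le\eta_s(x). \tag{3}$$

Taking $x=\hat x$ proves the first claim of (a). The second follows by splitting according to whether $N<j$.

By Cauchy–Schwarz and (3),

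$$w_s(x)^2\le\eta_s(x)\,\mathbb E\Big[\frac{\mathbf 1\{X_s^1=x\}}{1+N}\,\Big|\,Z\Big].$$

Dividing by $\eta_s(x)$, summing over $x$ and taking expectations proves the first inequality of (b).

For the second, condition on $Z$ and on the target's whole path $\gamma$. Make the nodes $(u,\gamma_u)$ absorbing and marked. The event $X^1=\gamma$ depends only on the switches at these nodes. It is therefore independent of $C$ given $Z$, and on this event $C=1+N$.

Put $y=\mathbb E[N\mid Z,\gamma]=\sum_{b\ne1}p_b$. Since $p_1=1$, Lemma 2 gives $\mathbb E[z^N\mid Z,\gamma]\le e^{(z-1)y}$ for $z>0$. Integrating over $0<z<1$,

$$\mathbb E\Big[\frac1{1+N}\,\Big|\,Z,\gamma\Big]\le\frac{1-e^{-y}}y\le\frac4{3(1+y)}, \tag{4}$$

where the middle term is $1$ for $y=0$. The last inequality is equivalent to $(3-y)e^y\le3+3y$. It holds because the power series gives $(3-y)e^y\le3+2y+y^2/2-y^4/24$, and $y/2-y^3/24\le2/3$.

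Now let $\mathbf M$ be the path measure of the $K$-chain with initial measure $\eta_0$. Its marginal at time $u$ is $\eta_u$. The paths that meet $\gamma$ have total mass $\sum_ap_a=1+y$. For a path $\omega$, define

$$L(\omega)=\operatorname*{avg}_{u\in[0,s]}\frac{\mathbf 1\{\omega_u=\gamma_u\}}{\eta_u(\gamma_u)}.$$

Then $\int L\,d\mathbf M=1$, and $L$ vanishes unless $\omega$ meets $\gamma$. By Cauchy–Schwarz,

$$\int L^2\,d\mathbf M\ge\frac1{1+y}. \tag{5}$$

For $u\le v$ we have

$$\frac{\mathbf M(\omega_u=\gamma_u,\ \omega_v=\gamma_v)}{\eta_u(\gamma_u)\,\eta_v(\gamma_v)}=\frac{K_{u,v}(\gamma_u,\gamma_v)}{\eta_v(\gamma_v)}.$$

The left side of (5) therefore has expectation $\bar R(s)$. Combining (4) and (5) finishes the proof. □

The constant 1 in both upper bounds is optimal. If all members start in one cell, then $N=t-1$ and every attack succeeds with probability $1/t$. Section 6 shows that the time average in (b) cannot be dropped.

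### 5.2 Indirect Meetings

After several encounters, the attacker must also consider persons whom the target never met. To quantify this, we turn to **stationary crowds**. Time is continuous, the rates are constant and irreducible, and the members start independently from the stationary distribution $\pi$.

Let $P_u$ be the transition matrix over time $u$, and define

$$\kappa(u)=\max_{x,y}\frac{P_u(x,y)}{\pi(y)},\qquad \bar\kappa(r)=\frac1r\int_0^r\kappa(u)\,du,\qquad \nu(r)=\frac{t-1}{\bar\kappa(r)}.$$

The function $\kappa$ is nonincreasing, and $\nu(r)\ge(r/s)\,\nu(s)$ for $r\le s$.

Call the chain **walk-regular** if its rates are symmetric and $P_u(x,x)$ does not depend on $x$. Random walks on vertex-transitive graphs are examples. In this case $\pi$ is uniform and $P_u$ is positive semidefinite, so $\kappa(u)=kP_u(x,x)$. Then $t/\kappa(s)$ measures how many members occupy the region the target is likely to reach, while $\nu(s)$ measures how many she meets (see (8)).

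**Theorem 2.** *Consider a stationary crowd with $\kappa(u)\le D\kappa(2u)$ for all $u>0$, where $D\ge2$.*

*(a) There is a constant $C_D$, depending only on $D$, such that for all $s>0$,*

$$\mathrm{opt}(s)\le C_D\Big(\frac{\kappa(s)}t+e^{-\sqrt{\nu(s)}/128}\Big).$$

*(b) If the chain is also walk-regular, naming the occupied cell $x$ that maximizes $P_s(X_0^1,x)$ succeeds with probability at least*

$$\frac1{2D}\min\Big\{1,\frac{\kappa(s)}t\Big\}.$$

Part (a) does not require reversibility. Besides the law and the target's starting cell, the attack in (b) uses only the sketch bits of one scan at time $s$.

We first estimate the time two persons spend together. For a fixed path $\gamma$ and a time window $I$ of length $r$, let

$$\ell=\frac1r\int_I\frac{\mathbf 1\{X_u^b=\gamma_u\}}{\pi(\gamma_u)}\,du.$$

Write $\ell^j$ as $j!$ times an integral over ordered times and apply the Markov property. Each time after the first contributes a factor of at most $\bar\kappa(r)$. Hence, for any starting law of $b$,

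$$\mathbb E\ell^j\le j!\,\bar\kappa(r)^{j-1}\,\mathbb E\ell. \tag{6}$$

Write $\ell_{ab}=\ell_{ba}$ for this quantity when $\gamma=X^a$, and put $\ell_a=\sum_{b\ne a}\ell_{ab}$. Given $X^1$, the $\ell_{1b}$ are independent, with mean 1 and second moment at most $2\bar\kappa(r)$. For $\alpha\ge0$ this gives $\mathbb E[e^{-\alpha\ell_{1b}}\mid X^1]\le e^{-\alpha+\alpha^2\bar\kappa(r)}$. Markov's inequality with $\alpha=1/(4\bar\kappa(r))$ yields

$$\Pr\Big(\ell_1<\frac{t-1}2\Big)\le e^{-\nu(r)/16}. \tag{7}$$

For walk-regular chains we also have

$$\nu(s)/2\le\mathbb EN(s)\le4\nu(s). \tag{8}$$

The lower bound follows from $\Pr(\ell_{1b}>0)\ge(\mathbb E\ell_{1b})^2/\mathbb E\ell_{1b}^2$ with $I=[0,s]$. For the upper bound, two members spend expected time $2s/k$ together during $[0,2s]$. Given a meeting by time $s$, this expectation is at least $\int_0^s\kappa(2u)\,du/k\ge s\bar\kappa(s)/(2k)$. So they meet by time $s$ with probability at most $4/\bar\kappa(s)$.

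The main step is a contraction estimate for the optimal attack.

**Lemma 3.** *In every stationary crowd, for all $u\ge0$, $r>0$ and $\beta\ge0$,*

$$\mathrm{opt}(u+2r)\le\frac{4\kappa(r)}{t-1}+\frac{4\beta}{\nu(r)}\,\mathrm{opt}(u)+4e^{-\beta}+e^{-\nu(r)/16}.$$

*Proof.* Put $v=u+2r$ and use the window $I=[u+r,v]$. Let $\mathcal F_u$ be the history of all members up to time $u$. Give member $a$ the $\mathcal F_u$-measurable weight

$$c_a=w_u(X_u^a)/\eta_u(X_u^a).$$

The weights sum to 1, and $\mu=\max_ac_a$ has expectation $\mathrm{opt}(u)$. Put $S_a=\sum_{b\ne a}c_b\ell_{ab}$.

For every nonnegative function $g$,

$$\mathbb E\sum_ac_a\,g(\ell_a)=\mathbb E\,g(\ell_1). \tag{9}$$

Indeed, by the Markov property, $\mathbb E[g(\ell_a)\mid\mathcal F_u]=\Phi(X_u^a,\eta_u)$ for a function $\Phi$ that does not depend on $a$. The left side of (9) is thus $\mathbb E\sum_xw_u(x)\Phi(x,\eta_u)=\mathbb E\,\Phi(X_u^1,\eta_u)$.

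*Step 1: exchanging trajectories.* The exchange of Lemma 1 on the window $I$ preserves $c_a$ and $\ell_{ab}$. If $\ell_{ab}>0$, it swaps $X_v^a$ and $X_v^b$. Summing over $a\ne b$,

$$\mathbb E\Big[\sum_{a:X_v^a=x}c_a\ell_a\,\Big|\,Z\Big]=\mathbb E\Big[\sum_{b:X_v^b=x}S_b\,\Big|\,Z\Big]\le\eta_v(x)\,\mathbb E\big[\max_bS_b\mid Z\big].$$

Also, $w_v(x)=\mathbb E[\sum_{a:X_v^a=x}c_a\mid Z]$. Split this sum according to whether $\ell_a\ge(t-1)/2$. For every occupied $x$,

$$\frac{w_v(x)}{\eta_v(x)}\le\frac2{t-1}\mathbb E\big[\max_aS_a\mid Z\big]+\mathbb E\Big[\sum_ac_a\mathbf 1\{\ell_a<\tfrac{t-1}2\}\,\Big|\,Z\Big].$$

By (7) and (9),

$$\mathrm{opt}(v)\le\frac2{t-1}\,\mathbb E\max_aS_a+e^{-\nu(r)/16}. \tag{10}$$

*Step 2: bounding the maximum.* Let $\mathbb E_a$ denote expectation given $\mathcal F_u$ and the whole path $X^a$. Under this conditioning, the $\ell_{ab}$ with $b\ne a$ are independent. The window begins $r$ time units after $u$, so $\mathbb E_a\ell_{ab}\le\kappa(r)$, and hence $\mathbb E_aS_a\le\kappa(r)$.

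Put $\lambda=1/(2\mu\bar\kappa(r))$. By (6), $\mathbb E_ae^{\lambda c_b\ell_{ab}}\le1+2\lambda c_b\mathbb E_a\ell_{ab}$. Consequently,

$$\mathbb E_ae^{\lambda S_a}-1\le e^{2\lambda\mathbb E_aS_a}-1\le2\lambda e^{2\lambda\kappa(r)}\,\mathbb E_aS_a.$$

For $y,B\ge0$ we have $y\le B+e^{-B}(e^y-1)$. Taking $B=2\lambda\kappa(r)+\beta$ gives

$$\max_aS_a\le\frac B\lambda+\frac{e^{-B}}\lambda\sum_a\big(e^{\lambda S_a}-1\big).$$

By (9), $\mathbb E\sum_aS_a=\mathbb E\sum_bc_b\ell_b=t-1$. Therefore

$$\mathbb E\max_aS_a\le2\kappa(r)+2\beta\bar\kappa(r)\,\mathrm{opt}(u)+2(t-1)e^{-\beta}.$$

Substituting into (10) proves the lemma. □

*Proof of Theorem 2.* (a) Write $\nu=\nu(s)$. We may assume $\nu\ge1$, since otherwise the claim holds with $C_D=2$. Put $\beta=\sqrt\nu/128$ and $j=\lceil\log_2D\rceil$. The doubling condition gives $\kappa(s/M)\le DM^j\kappa(s)$ for $M\ge1$. Implied constants below depend only on $D$.

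First apply Lemma 3 a total of $q=\lceil\sqrt\nu\rceil$ times with $r=s/(4q)$. Here $\nu(r)\ge\sqrt\nu/8$, so $4\beta/\nu(r)\le1/4$ and $e^{-\nu(r)/16}\le e^{-\beta}$. Summing the geometric series,

$$\mathrm{opt}(s/2)\le\frac43\Big(\frac{4\kappa(r)}{t-1}+5e^{-\beta}\Big)+4^{-q}=O\Big(\nu^{j/2}\,\frac{\kappa(s)}t+e^{-\beta}\Big).$$

Then apply the lemma $j$ more times with $r=s/(4j)$, so that $\nu(r)\ge\nu/(4j)$. Each application multiplies the previous bound by at most $j/(8\sqrt\nu)$ and adds $O(\kappa(s)/t+e^{-\beta})$. These $j$ steps remove the factor $\nu^{j/2}$.

(b) Put $G(x)=kP_s(X_0^1,x)$. Given only $X_0^1$ and $\eta_s$, the posterior $\tilde w(x)$ of the target's cell is proportional to $\eta_s(x)G(x)$. The stated attack therefore maximizes $\tilde w/\eta_s$. Its success probability is at least

$$\mathbb E\sum_x\frac{\tilde w(x)^2}{\eta_s(x)}\ge\frac{\big(\mathbb E\,G(X_s^1)\big)^2}{\mathbb E\sum_bG(X_s^b)^2},$$

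by Cauchy–Schwarz. We have $\mathbb E\,G(X_s^1)=\kappa(2s)$, and $\mathbb E\,G(X_s^b)^2=\kappa(2s)$ for $b\ne1$. Since $G\le\kappa(s)$, the term $b=1$ is at most $\kappa(s)\kappa(2s)$. The ratio is thus at least $\kappa(2s)/(t-1+\kappa(s))$. The doubling condition gives the claim. □

### 5.3 Time to Full Anonymity

It remains to ask when the promised level $1/t$ is reached. Consider a stationary crowd with a reversible chain. Let $T_{\rm rel}$ be the inverse spectral gap of that chain, and put

$$T_{\rm enc}=\inf\{s\ge0:\Pr(N(s)\ge1)\ge\tfrac12\},\qquad\tau=T_{\rm rel}+T_{\rm enc}.$$

The target must forget her starting cell, and she must meet someone. These two requirements alone determine the rate of anonymization.

**Theorem 3.** *In every stationary reversible crowd, for all $s\ge0$,*

$$\frac{\min_x\pi(x)}{4t}\,e^{-3s/\tau}\ \le\ \mathrm{opt}(s)-\frac1t\ \le\ e^{-s/(8\tau)}.$$

*The tracker achieves the lower bound. In particular, $\mathrm{opt}(s)\le2/t$ for $s\ge8\tau\ln t$.*

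The proof shows that any eigenfunction of the tracker's dynamics that is much slower than a single person must be close to the centered indicator of the target. Theorem 1 limits how slow such an eigenfunction can be.

*Proof.* *Step 1: the generator.* Consider functions $F(\mathbf x,j)$ of a configuration $\mathbf x=(x_1,\dots,x_t)$ and a label $j$. Use the inner product given by $\pi^{\otimes t}$ and a uniform label. Let $\mathcal L$ be the generator of $t$ independent chains, acting on $\mathbf x$ with $j$ fixed.

Let $V$ be the subspace of functions that depend on $j$ only through the cell $x_j$. We regard them as functions of the configuration and the tracker's pointer. The orthogonal projection $\Pi$ onto $V$ averages over labels in the same cell.

When a member leaves the pointer's cell $x$, the pointer follows with probability $1/\eta(x)$. This is the probability that a uniform label in that cell belongs to the departing member. Hence the joint process of crowd and pointer has generator $\mathcal A=\Pi\mathcal L$ on $V$. This operator is self-adjoint, and $\langle F,\mathcal AF\rangle=\langle F,\mathcal LF\rangle$ for $F\in V$.

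Let $\chi(\mathbf x,j)=\mathbf 1\{j=1\}$. The score is $\Pi\chi$, so $R(s)=t\langle\Pi\chi,e^{s\mathcal A}\Pi\chi\rangle$. In terms of the centered unit vector $f=(t\chi-1)/\sqrt{t-1}$,

$$\Delta(s):=\frac{R(s)-1/t}{1-1/t}=\langle\Pi f,e^{s\mathcal A}\Pi f\rangle. \tag{11}$$

*Step 2: the upper bound.* Let $V'\subseteq V$ consist of the mean-zero functions invariant under relabeling members $2,\dots,t$. This subspace is invariant under $\mathcal A$ and contains $\Pi f\neq0$. Let $\theta$ be the smallest eigenvalue of $-\mathcal A$ on $V'$, with unit eigenvector $\varphi$.

Averaging $\varphi$ over $\mathbf x$ gives a mean-zero function of $j$ that is constant on $\{2,\dots,t\}$. This average is therefore $\langle\varphi,f\rangle f$. The product chain has the same spectral gap as a single chain, so

$$\theta=\langle\varphi,-\mathcal L\varphi\rangle\ge\frac{1-\langle\varphi,f\rangle^2}{T_{\rm rel}}.$$

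Since $\langle\varphi,\Pi f\rangle=\langle\varphi,f\rangle$, the spectral expansion of (11) yields

$$(1-\theta T_{\rm rel})\,e^{-\theta s}\le\Delta(s)\le e^{-\theta s}. \tag{12}$$

By Theorem 1(b), $\Delta(T_{\rm enc})\le R(T_{\rm enc})\le3/4$. If $\theta T_{\rm rel}<1$, the left side of (12) at $s=T_{\rm enc}$ is at least $1-\theta\tau$. Thus $\theta\ge1/(4\tau)$. The same conclusion is immediate if $\theta T_{\rm rel}\ge1$. Now (12) and (2) give the upper bound.

*Step 3: the lower bound.* Suppose first that $T_{\rm enc}>\tau/3$. The sum $\sum_xw_s(x)^2/\eta_s(x)$ is always at least $1/t$, and it equals 1 when $N(s)=0$. Hence $\Delta(s)\ge\Pr(N(s)=0)$. By continuity, $\Delta(s)\ge1/2$ for all $s\le T_{\rm enc}$.

By (11), $\Delta$ is a nonnegative combination of exponentials with total weight at most 1. For $s\ge T_{\rm enc}$, Hölder's inequality gives $\Delta(s)\ge\Delta(T_{\rm enc})^{s/T_{\rm enc}}$. Thus, for all $s$,

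$$R(s)-1/t\ge\tfrac14\,2^{-s/T_{\rm enc}}\ge\tfrac14e^{-3s/\tau}.$$

Otherwise $T_{\rm rel}\ge2\tau/3$. Let $\psi$ be an eigenfunction of the single chain belonging to the spectral gap, with mean 0 and variance 1 under $\pi$. Independence of the members gives

$$\mathbb E\Big[\psi(X_0^1)\sum_x\Big(w_s(x)-\frac{\eta_s(x)}t\Big)\psi(x)\Big]=\Big(1-\frac1t\Big)e^{-s/T_{\rm rel}}.$$

By Cauchy–Schwarz and (1), the square of the left side is at most

$$\Big(R(s)-\frac1t\Big)\,\mathbb E\Big[\psi(X_0^1)^2\sum_b\psi(X_s^b)^2\Big]\le\Big(R(s)-\frac1t\Big)\frac t{\min_x\pi(x)}.$$

Since $(1-1/t)^2\ge1/4$ and $2/T_{\rm rel}\le3/\tau$, the lower bound follows. □

## 6 Example Networks

### 6.1 Grids

Consider a stationary crowd of unit-rate random walkers on a $d$-dimensional torus with $k=M^d$ cells. Let $\rho=t/k$ be the density of the bucket. Below, $\asymp$ hides constants depending only on $d$. The eigenvalues of the walk give

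$$\kappa(u)=\Big(\sum_{i=0}^{M-1}e^{-(u/d)(1-\cos(2\pi i/M))}\Big)^d\asymp1+\frac k{(1+u)^{d/2}},$$

so Theorem 2 applies. For $2\le s\le M^2$, (8) yields

$$\mathbb EN(s)\asymp\nu(s)\asymp\begin{cases}\rho\sqrt s,&d=1,\\ \rho s/\log s,&d=2,\\ \rho s,&d\ge3.\end{cases}$$

Until the first encounter, an attacker who watches the occupancy bits continuously can follow the target exactly: her bit turns off as another turns on. By (8), he succeeds with probability at least $1-4\nu(s)$.

Once $\nu(s)\ge C\log^2(2+\rho s^{d/2})$ for a sufficiently large constant $C$, Theorem 2 gives, in the same range of $s$,

$$\mathrm{opt}(s)\asymp\min\Big\{1,\frac1{\rho s^{d/2}}\Big\}.$$

From then on, the complete history is worth only a constant factor more than the last scan.

In the plane, $T_{\rm rel}\asymp k$ and $\nu(k)\asymp t/\log k$. By (7), $\tau\asymp k$ as soon as $t\ge C\log k$. A logarithmic load factor thus suffices for identities to mix at the same rate as positions, up to a constant.

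### 6.2 Well-Mixed Networks

Suppose each person in a stationary crowd jumps to every other cell at rate $1/k$, and let $t\le k$. Then $T_{\rm rel}=1$. Moreover,

$$\Pr(N(s)=0)\le e^{-(t-1)s/k},\qquad\mathbb EN(s)\le(t-1)(1+2s)/k.$$

Hence $\tau$ is of order $k/t$.

At time $s=j\tau$ with $j\ge1$, the target has met $O(j)$ members in expectation, so $\mathbb E[1/(1+N)]=\Omega(1/j)$. Yet Theorem 3 gives $\mathrm{opt}(s)\le1/t+e^{-j/8}$. Indirect meetings make anonymity grow exponentially here. Taking $j$ and $t$ large shows that $\bar R(s)$ cannot be replaced by $R(s)$ in Theorem 1(b).

## 7 Discussion

Against an attacker who knows the starting cell, the load factor is only the ceiling on anonymity. In a Markov crowd with observed anonymous moves, a person has no protection before her first encounter. Theorems 1–3 quantify how it then builds up. By Proposition 1, the same observations give accurate flow estimates at any load factor.

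The analysis also bears on the use of several independent sketches to reduce variance, as proposed in [11]. If counts are observed continuously, each move reveals all hash values of the moving person. The relevant bucket then consists of the persons who collide in every sketch. With $n$ persons and $j$ independent random hash functions into $m$ positions, the target has only $(n-1)/m^j$ such companions in expectation. Against this attacker, repetition does not preserve the anonymity of a single sketch.

The common Markov law is essential to the proofs. If persons belong to types with different laws, one can reveal the types and apply the upper bounds to the members of the target's type. Individual habits may leave few such members. Our guarantees also concern identification from known starting cells. They do not cover later sightings of the target, nor do they hide which cells the bucket occupies.

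Two questions remain open. One is the exact decay on grids between the first encounters and the regime in which Theorem 2 is sharp. The other is how well an attacker who knows both ends of a trip can infer the stops in between.

## References

[1] O. Aalen and S. Johansen. An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scand. J. Statist.* 5, 1978.

[2] D. Aldous and D. Lanoue. A lecture on the averaging process. *Probab. Surveys* 9, 2012.

[3] I. Benjamini, R. Pemantle, and Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.

[4] A. Beresford and F. Stajano. Location privacy in pervasive computing. *IEEE Pervasive Computing* 2, 2003.

[5] J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[6] D. Desfontaines, A. Lochbihler, and D. Basin. Cardinality estimators do not preserve privacy. arXiv:1808.05879.

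[7] P. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.* 79, 1999.

[8] J. P. Gollin et al. Sharing tea on a graph. arXiv:2405.15353.

[9] B. Hoh, M. Gruteser, H. Xiong, and A. Alrabady. Preserving privacy in GPS traces via uncertainty-aware path cloaking. *ACM CCS*, 2007.

[10] G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[11] M. Kamp, C. Kopp, M. Mock, M. Boley, and M. May. Privacy-preserving mobility monitoring using sketches of stationary sensor readings. *ECML PKDD*, 2013.

[12] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[13] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.

[14] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

[15] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik. Achieving perfect location privacy in wireless devices using anonymization. arXiv:1610.05210.

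[16] B. Morris. The mixing time for simple exclusion. *Ann. Appl. Probab.* 16, 2006.

[17] M. Quattropani and F. Sau. Mixing of the averaging process and its discrete dual on finite-dimensional geometries. arXiv:2106.09552.

[18] J. Salas, D. Megías, V. Torra, M. Toger, J. Dahne, and R. Sainudiin. Swapping trajectories with a sufficient sanitizer. *Pattern Recognition Letters* 131, 2020.

[19] A. Sarwate and A. Dimakis. The impact of mobility on gossip algorithms. arXiv:0810.2513.

[20] L. Sweeney. k-anonymity: A model for protecting privacy. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 10, 2002.

[21] N. Takbiri, A. Houmansadr, D. Goeckel, and H. Pishro-Nik. Matching anonymized and obfuscated time series to users' profiles. arXiv:1710.00197.

[22] K.-Y. Whang, B. Vander-Zanden, and H. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM Trans. Database Syst.* 15, 1990.

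[23] F. Xu, Z. Tu, Y. Li, P. Zhang, X. Fu, and D. Jin. Trajectory recovery from ash: User privacy is not preserved in aggregated mobility data. arXiv:1702.06270.
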